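# Constructing the Parametric Global Minimum Cut Function in Near-Optimal Time for Polynomially Bounded Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the edge costs of a graph are a varying positive combination of $d+1$ nonnegative criteria, the value of the global minimum cut is a piecewise linear function of $d$ parameters. For every fixed $d$ and polynomially bounded integer criteria, we determine the worst-case size of this function and the time needed to construct it, up to polylogarithmic factors. On a graph with $n$ vertices and $m$ edges it has $\tilde O(n^d)$ breakpoints, and it can have $\Omega(n^d)$. All its breakpoints and linear pieces can be listed in $\tilde O(m+n^d)$ time, deterministically for $d=1$ and with high probability for $d\ge2$. In particular, for two such criteria the entire curve takes near-linear time. For two arbitrary nonnegative real criteria we give a deterministic algorithm using $\tilde O(n\sqrt m)$ operations, improving Karger's randomized bound of $\tilde O(n^3\sqrt m)$.

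**Keywords:** Minimum cuts, Parametric optimization, Breakpoints, Convex polytopes

## 1. INTRODUCTION

Karger [Kar16] showed that only polynomially many cuts become minimum as one varies a combination of a fixed number of nonnegative cost criteria, sharpening bounds of Aissi et al. [AMMQ15]. We write the criteria as $c_0,\dots,c_d\ge0$ and scale the first coefficient to 1. The edge costs and the minimum cut value are then

$$c_x=c_0+x_1c_1+\dots+x_dc_d,\qquad Z(x)=\min_S c_x(S),\qquad x\in(0,\infty)^d,$$

where $S$ ranges over the cuts. Karger's bound is $O(n^{d+2})$ cuts. The model includes affine costs with coefficients of either sign on any simplex where the costs stay nonnegative: take the costs at the corners of the simplex as the criteria.

To solve the parametric problem is to construct $Z$. Grouping points $x$ by their set of minimum cuts divides the parameter space into convex *faces*. The zero-dimensional faces are the *breakpoints*. They are the points where $d+1$ cuts with linearly independent cost functions are all minimum. A *piece* is an affine function that equals $Z$ on an open set. Counting cuts bounds the number of pieces, but in higher dimensions there can be far more breakpoints than pieces.

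The known constructions are slow. For $d=1$, Aissi et al. need $O(mn^4\log n+n^5\log^2n)$ time. Karger's randomized algorithm needs $\tilde O(n^3\sqrt m)$, and he asked for a faster one. For general $d$, the best bound reported by Aissi, McCormick and Queyranne [AMQ20] is $O(n^{2d+2}\log n)$. Those authors therefore study questions that avoid constructing $Z$. For example, they find a single next breakpoint in $O(n^2\log^3n)$ randomized time. All these bounds hold for arbitrary real criteria.

### 1.1 Results

Throughout, $d$ is fixed and $\tilde O$ hides powers of $\log n$. Parallel edges are merged, and the edges with some positive criterion connect the graph. Time counts arithmetic operations and comparisons.

For polynomially bounded integer criteria we prove the following.

- **Size.** The function $Z$ has $\tilde O(n^d)$ faces (Theorem 2.1), and it can have $\Omega(n^d)$ breakpoints (Theorem 3.1).
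- **Two criteria.** All breakpoints and pieces can be found deterministically in $\tilde O(m)$ time (Theorem 4.1).
- **More criteria.** For $d\ge2$ they can be found with high probability in $\tilde O(n^d)$ time (Theorem 4.2).

The running times match the worst-case size of the input and output up to polylogarithmic factors. The size bound and the two-criteria algorithm also hold for arbitrary nonnegative real criteria if the parameters are confined to $[n^{-O(1)},n^{O(1)}]$.

For two nonnegative real criteria and an unrestricted parameter, we construct $Z$ deterministically in $\tilde O(n\sqrt m)$ time (Theorem 5.1). This also lists every cut that ever becomes minimum, ties included, in $\tilde O(n^2)$ time, which answers Karger's question.

For bounded integer criteria, standard tools already give $\tilde O(n^{2\lceil d/2\rceil})$ faces. The new parts of the size bound are the saving of a factor $n$ for every odd $d$, and the matching lower bound.

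### 1.2 Method

As in [AMMQ15, Kar16], we split the parameter space into boxes in which only near-minimum cuts of a single weighting matter. These cuts are arcs of a few circular orders of the vertices, so each is named by its two ends.

Our main step groups the quadratically many arcs into products $I\times J$ of possible ends, with near-linear total $\sum(|I|+|J|)$. Within a product, each end has an affine cost of its own. If an arc is a minimum cut and we know its more expensive end, then its other end is the only candidate that costs no more. This test does not mention the value $Z(x)$, so it takes place in $d$ dimensions rather than $d+1$. For odd $d$, the lost dimension saves a factor of $n$. For $d=1$, it leaves at most three partners for each end.

The grouping resembles the well-separated pair decomposition of Callahan and Kosaraju [CK95], with edge costs in the role of distances. We evaluate cuts by range queries, as in [MN20].

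## 2. THE ANALYSIS

Our counting result is the following.

**THEOREM 2.1.** *For any nonnegative real criteria and any $R\ge2$, the number of faces meeting $[1/R,R]^d$ is $O(n^d\log^{d+1}n\,\log^dR)$. If the criteria are integers in $[0,U]$, the total number of faces is $O(n^d\log^{d+1}n\,\log^d(nU))$.*

### 2.1 Boxes and Circular Orders

The second statement follows from the first. In homogeneous coordinates $x_r=\mu_r/\mu_0$, a face is described by homogeneous equations and strict inequalities, including $\mu_r>0$. The coefficients are integers of magnitude at most $mU$. Replace each "$>0$" by "$\ge1$" and take a vertex of the resulting nonempty polyhedron. By Cramer's rule its coordinates lie between 1 and

$$R_U=(d+1)!\,(mU)^{d+1}.$$

So every face meets $[1/R_U,R_U]^d$.

Call a cut an *arc* of a circular order of the vertices if each of its sides is consecutive. We use the following recent theorem.

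**THEOREM 2.2** ([GH+26]; [Sun27, Theorems 1.2 and 1.4]). *There is a rational constant $1<g\le2$ with the following property. Given a graph with nonnegative real costs and minimum cut value $\lambda>0$, one can deterministically compute in $O(m)$ time both $\lambda$ and $O(1)$ circular orders such that every cut of cost at most $g\lambda$ is an arc of one of them.*

The first paper obtains $g=1+10^{-9}$ and the second any $g<5/4$. Either suffices here.

*Remark.* For counting, a classical argument can replace Theorem 2.2 at the price of more logarithms. Scale $\lambda$ to 2. Wolsey's analysis of Christofides' algorithm [Wol80] gives a random connected spanning Eulerian multigraph whose expected edge multiplicities are at most $3/2$ times the costs. For $g<4/3$, it crosses a cut of cost at most $2g$ exactly twice with constant probability. There are polynomially many such cuts, so shortcutting $O(\log n)$ Euler tours gives the required orders.

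A *box* is a set $B=\prod_r[p_r,gp_r]$ with $p>0$. If $S$ is minimum at $x\in B$, then

$$c_p(S)\le c_x(S)=Z(x)\le gZ(p).$$

So every cut that is minimum anywhere in $B$ is one of the $O(n^2)$ arcs of the orders for $c_p$. Taking each $p_r$ to be an integer power of $(1+g)/2$, we cover $[1/R,R]^d$ by the interiors of $O(\log^dR)$ boxes. It remains to show that $O(n^d\log^{d+1}n)$ faces meet the interior of one box.

### 2.2 A Special Case

Suppose first that the graph is a cycle, and ignore ties. A minimum cut consists of the two cheapest edges. Let $j$ be the more expensive one. Each other edge $i$ defines a halfspace $\{x:c_x(i)\le c_x(j)\}$ in $\mathbb R^d$. Exactly one of these contains $x$, and it names the other edge of the cut.

When $d=1$ the halfspaces are rays, and at most two rays in any family have a point that lies in no other. So the $\binom n2$ cuts contribute only $O(n)$ pieces.

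In a general graph, the cost of an arc is not the sum of a term for each end. We now show that it is close enough to such a sum for the same argument to work.

### 2.3 Separated Pairs

Fix a circular order and number its $n$ *gaps*, the positions between consecutive vertices. Distinct gaps $i,j$ define an arc $[i,j]$. A *block* $I$ is a set of consecutive gaps. Its *interior* $I^\circ$ consists of the $|I|-1$ vertices between them.

Let $I,J$ be disjoint blocks. The vertices outside $I^\circ\cup J^\circ$ form two nonempty runs $P$ and $Q$. Every arc $[i,j]$ with $i\in I$ and $j\in J$ separates $P$ from $Q$. For a cost function $c$, define:

- $D$, the cost of the edges between $P$ and $Q$;
- $X$, the cost of the edges between $I^\circ$ and $J^\circ$;
- $a_i$, the cost of the edges crossing $[i,j]$ that have an endpoint in $I^\circ$ and none in $J^\circ$;
- $b_j$, the same with $I$ and $J$ exchanged.

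Note that $a_i$ does not depend on $j$, and $b_j$ does not depend on $i$. Classifying the edges that cross $[i,j]$ gives

$$a_i+b_j+D\ \le\ c([i,j])\ \le\ a_i+b_j+D+X. \tag{1}$$

Under $c_x$, all these quantities are affine functions of $x$. We call the pair $(I,J)$ *separated* if $D\ge2X$ under every criterion, and hence under every $c_x$.

**LEMMA 2.3.** *Let $(I,J)$ be separated, and let $[i,j]$ with $i\in I$, $j\in J$ be a minimum cut at $x$. Then $a_{i'}(x)\ge b_j(x)+D(x)/2$ for every $i'\in I\setminus\{i\}$.*

PROOF. One side of the cut $[i,i']$ lies inside $I^\circ$, so every edge crossing it has an endpoint in $I^\circ$. Every such edge also crosses one of $[i,j]$ and $[i',j]$. Hence $c_x([i,i'])\le a_i+a_{i'}+X$. By (1) and minimality,

$$a_i+b_j+D\le a_i+a_{i'}+X.$$

Now use $X\le D/2$. ∎

Suppose $D(x)>0$, and exchange the roles of $I$ and $J$ if necessary so that $a_i(x)\le b_j(x)$. The lemma then says that

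$$i\text{ is the only gap }i'\in I\text{ with }a_{i'}(x)\le b_j(x). \tag{2}$$

We call $(I,J,j)$ an *anchor* of the cut at $x$. The next lemma shows that a near-linear number of anchors is enough.

**LEMMA 2.4.** *The unordered pairs of distinct gaps can be partitioned into products $I\times J$ of separated pairs with $\sum(|I|+|J|)=O(n\log^2n)$. The partition and all its functions $a_i,b_j,D$ can be computed in $\tilde O(m)$ time.*

PROOF. At level $\ell$, divide the gaps into $s=\lceil n/2^\ell\rceil$ consecutive blocks of size $2^\ell$, the last possibly shorter. Number the blocks $1,\dots,s$. We claim that only $O(s\log s)$ pairs of them are not separated.

Fix a criterion and a distance $t$. Consider three pairs $(u,u+t)$ with $u=u_1,u_2,u_3$, where $u_1<u_2<u_3<u_1+t$. Any two of these pairs interlace around the circle. Choose the pair with the least $X$. Each of the other two has one block interior in this pair's $P$ and the other in its $Q$. Their two disjoint edge sets therefore both count toward its $D$, giving $D\ge2X$.

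So among any $t$ consecutive values of $u$, at most two pairs $(u,u+t)$ fail for this criterion. Summing $2\lceil s/t\rceil$ over all $t$ and all $d+1$ criteria proves the claim.

The blocks of all levels form a binary tree. Start with all pairs of siblings, whose products partition the pairs of gaps. Whenever a pair is not separated, replace it by the at most four pairs formed from a child of each block. The process stops, because $X=0$ at level 0.

By the claim, $O(s\log s)$ pairs are examined at level $\ell$. Each has $|I|+|J|\le2^{\ell+1}$, so each of the $O(\log n)$ levels contributes $O(n\log n)$ to the sum.

Each of $D,X,a_i,b_j$ is a sum of $O(1)$ terms, each the cost between two runs of vertices. The same holds for the cost of an arc. Represent an edge by the point whose coordinates are the positions of its endpoints. A two-dimensional range tree, built in $\tilde O(m)$ time, evaluates each term in $O(\log^2n)$ time. ∎

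### 2.4 Removing Degeneracy

Fix a box $B$ and consider the $(d+1)$-dimensional polytope

$$\Pi=\{(x,z):\ x\in B,\ z\ge0,\ z\le c_x(S)\text{ for every cut }S\}.$$

Distinct faces of $Z$ that meet the interior of $B$ give distinct faces of $\Pi$.

For every pair $e$ of vertices, adjacent or not, add a positive amount $\pi(e)$ to $c_0(e)$. Let $\Pi'$ be the resulting polytope. Only the right-hand sides of the constraints have changed. We perturb edges rather than individual constraints so that Lemma 2.3 still applies.

**LEMMA 2.5.** *For each set of $d+2$ constraints, the vectors $\pi>0$ for which they are all tight at some point of $\Pi'$ lie in a hyperplane.*

PROOF. Suppose the constraints are tight together. If $z\ge0$ were among them, no cut could be tight, leaving at most $d+1$ tight constraints. So they consist of minimum cuts and of box constraints on distinct coordinates.

All pairs of vertices now have positive cost. If two minimum cuts $S,T$ crossed, we would have

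$$c(S\cap T)+c(S\cup T)=c(S)+c(T)-2c(S\setminus T,\,T\setminus S)<c(S)+c(T),$$

which is impossible. So the sides of our cuts that avoid a fixed vertex $o$ form a laminar family.

We recall why the incidence vectors $\delta_S$ of such cuts in the complete graph are linearly independent. The quantity $\delta_S(ou)+\delta_S(ov)-\delta_S(uv)$ is 2 if $u,v\in S$ and 0 otherwise, where $\delta_S(uu)=0$. Each member $S$ has vertices $u,v$, possibly equal, that lie together in exactly the members containing $S$. These linear tests form a triangular system, which proves independence.

The $d+2$ constraint normals in $\mathbb R^{d+1}$ have a linear dependence that does not depend on $\pi$. It involves at least one cut, since the box normals are independent. The right-hand sides must satisfy the same dependence. By the independence of the $\delta_S$, this is a nontrivial affine equation in $\pi$. ∎

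Call $\pi$ *generic* if no $d+2$ constraints are tight at one point of $\Pi'$.

A *basis* is a set of $d+1$ constraints with independent normals. It is *feasible* if the point where they are all tight lies in the polytope. Call $\pi$ *small* if every basis feasible for $\Pi'$ is feasible for $\Pi$. Every $\pi$ close enough to zero is small, because a violated inequality stays violated under a slight change. By Lemma 2.5, a small generic $\pi$ exists.

**LEMMA 2.6.** *If $\pi$ is small, every nonempty face of $\Pi$ is obtained by making tight a subset of some basis that is feasible for $\Pi'$.*

PROOF. Let the face be the set of maximizers of an objective $w$ over $\Pi$. By linear programming duality, $w$ is a nonnegative combination of the outer normals of a basis feasible for $\Pi'$. Let $T$ be the constraints with positive coefficients. The basis is also feasible for $\Pi$, so $T$ is tight at some point of $\Pi$. The maximizers of $w$ over $\Pi$ are then exactly the points where $T$ is tight. ∎

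### 2.5 The General Case

Fix a small generic $\pi$. By Lemma 2.6, $\Pi$ has at most $2^{d+1}$ nonempty faces for each vertex of $\Pi'$. Theorem 2.1 therefore follows from the next lemma.

**LEMMA 2.7.** *For generic $\pi$, the polytope $\Pi'$ has $O(n^d\log^{d+1}n)$ vertices.*

PROOF. We work throughout with the perturbed criteria, their circular orders for $B$, and the partitions given by Lemma 2.4. Put $h=\lfloor(d+1)/2\rfloor$.

We begin with Seidel's argument [Sei95]. The polytope is simple. Under a generic height function, each vertex has at least $d+1-h$ edges going up or at least that many going down. It is thus the lowest or highest vertex of a face defined by $h$ constraints. So it suffices to count the sets of $h$ constraints that are tight together somewhere in $\Pi'$.

Only $O(n^2)$ constraints are ever tight. If $d$ is even, there are $O(n^{2h})=O(n^d)$ such sets and we are done.

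Now let $d=2h-1$. There are $O(n^{2h-2})$ sets that include a box constraint or $z\ge0$. Every other set consists of $h$ cuts that are minimum at a common point $x$. All pairs of vertices have positive cost, so $D>0$ for every separated pair. Each of the $h$ cuts therefore has an anchor satisfying (2). There are $O((n\log^2n)^h)$ sequences of $h$ anchors.

Fix such a sequence. For each of its anchors $(I,J,j)$ and each $i\in I$, form the set

$$\{x\in\mathbb R^d:\ a_i(x)\le b_j(x)\}.$$

This gives an indexed family of at most $hn$ halfspaces. By (2), the point $x$ lies in exactly $h$ of them, one for each anchor, and these identify the $h$ cuts.

Clarkson and Shor [CS89] showed that an arrangement of $N$ halfspaces in $\mathbb R^d$ has $O(N^{\lfloor d/2\rfloor})$ cells contained in at most a given constant number of them. Degeneracy does not affect our use of this bound. Sets equal to $\emptyset$ or $\mathbb R^d$ can be ignored. For the rest, choose one point for each containment pattern, enlarge the halfspaces slightly, and move them into general position without changing those patterns.

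Since $\lfloor d/2\rfloor=h-1$, each sequence of anchors accounts for $O(n^{h-1})$ sets of cuts. The total is

$$O\big((n\log^2n)^h\,n^{h-1}\big)=O(n^d\log^{d+1}n).\qquad∎$$

## 3. LOWER BOUNDS

The exponent in Theorem 2.1 is best possible in both of its settings.

**THEOREM 3.1.** *For each fixed $d\ge1$ and every integer $q\ge2$, there is a graph with at most $dq+1$ vertices and $d+1$ positive integer criteria of magnitude $O(q^8)$ that has at least $(q-1)^d$ breakpoints in $[1/(4d),4d]^d$.*

We build a two-parameter gadget whose level curves have $\Omega(q^2)$ corners, and then make several copies tie at one level. We first use affine costs with signed coefficients and convert them to positive criteria at the end.

PROOF. Put $\Delta=13q^3$ and $K=65q^2$. Let $W\ge12\Delta$ be an integer to be chosen later.

*The gadget.* Form a cycle from two paths $u_0,\dots,u_q$ and $v_0,\dots,v_q$ with $u_0=v_0$ and $u_q=v_q$. Join each internal $u$-vertex to each internal $v$-vertex by a chord of cost $4q$. The chords cost at most $\Delta$ in total.

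The parameters are $\xi$ and $\eta$. For $0\le i,j<q$, the edge $e_i=u_iu_{i+1}$ costs $W+\alpha_i$ and the edge $f_j=v_jv_{j+1}$ costs $W+\beta_j$, where

$$\alpha_i=i^2+2i\xi-4q(q-1)i,\qquad \beta_j=\eta+K(4qj^2-2j\xi)-4q(q-1)j.$$

The cut through $e_i$ and $f_j$ crosses $(q-1)(i+j)-2ij$ chords. Its cost is therefore

$$2W+\eta+K(4qj^2-2j\xi)+i^2-2i(4qj-\xi). \tag{3}$$

Fix a level $z\in[2W-4\Delta,\,2W-3\Delta]$ and indices $0\le i\le q-2$ and $0\le j\le q-1$. Set $\xi=4qj-i-\frac12$. By (3), the cheapest cuts through $f_j$ and one $e$-edge are exactly those using $e_i$ and $e_{i+1}$. Choose $\eta$ so that these two cost $z$. We claim that every other cut of the gadget costs more.

Since $|\xi|\le4q^2$, we have $|\alpha_{i'}|\le\Delta$ for all $i'$. Hence

$$|z-2W-\beta_j|\le2\Delta, \tag{4}$$

and in particular $\beta_j\ge-6\Delta$. For $j'=j+t$ with $t\ne0$,

$$\beta_{j'}-\beta_j=K\big(4qt^2+(2i+1)t\big)-4q(q-1)t\ \ge\ 2qK-\Delta=9\Delta.$$

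So $\beta_{j'}\ge3\Delta$.

Every cut crosses a positive even number of cycle edges, and three cases remain.

- A cut through two cycle edges other than $f_j$ costs at least $2W-2\Delta>z$.
- A cut through $f_j$ and another $f$-edge costs at least $2W+\beta_j+3\Delta$, which exceeds $z$ by (4).
- A cut through four or more cycle edges costs at least $4(W-6\Delta)\ge2W>z$.

This proves the claim. Given $z$, the equations of the two minimum cuts determine first $\xi$ and then $\eta$. The $q(q-1)$ choices of $(i,j)$ give distinct values of $\xi$.

*Combining gadgets.* Take $\lfloor d/2\rfloor$ copies, each with its own two parameters, and identify their vertices $u_0$ with one common vertex. We attach pendant edges to this vertex to fix the level.

If $d$ is even, attach one edge of cost $z=2W-3\Delta$. If $d$ is odd, use the remaining parameter $\zeta$ and attach $q$ edges of costs

$$2W-3\Delta+\ell^2-2\ell\zeta,\qquad 0\le\ell<q.$$

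At $\zeta=\ell+\frac12$ with $0\le\ell\le q-2$, the two cheapest of these tie at $z=2W-3\Delta-\ell(\ell+1)$. This level lies in the allowed range.

The cost of a cut is the sum of its costs in the gadgets and pendant edges, so each minimum cut lies in a single one of these parts. Choose a pair $(i,j)$ independently in each gadget, and choose $\ell$ if $d$ is odd. At the resulting point exactly $d+1$ cuts are minimum, and their equations determine $z$ and all the parameters. The point is therefore a breakpoint. There are at least $(q-1)^d$ choices, and the graph has at most $dq+1$ vertices.

*Positive criteria.* All these points lie in $[-T,T]^d$ for an integer $T=O(q^5)$. Consider the simplex

$$\Big\{y:\ y_r\ge-2T\text{ for all }r,\quad \sum_r(y_r+2T)\le4dT\Big\}.$$

Its corners are integral, and each of our points has all barycentric coordinates at least $1/(4d)$. The coefficients of the parameters in the edge costs are $O(q^3)$. So some $W=O(q^8)$ makes every edge cost positive at every corner.

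Take the $d+1$ corner costs as the criteria. The cost at barycentric coordinates $\mu$ is then $\mu_0c_x$, with $x_r=\mu_r/\mu_0$. This change of coordinates preserves the minimum cuts and the linear independence of their cost functions, so it preserves breakpoints. ∎

## 4. BASIC ALGORITHMS

We now turn the analysis into algorithms. A piece is output as its $d+1$ coefficients, together with a cut attaining it, given by two gaps of a stored order.

**THEOREM 4.1.** *For two nonnegative real criteria and $R\ge2$, the function $Z$ on $[1/R,R]$ can be constructed deterministically in $\tilde O(m\log R)$ time. For integer criteria in $[0,U]$, all of $Z$ can be constructed in $\tilde O(m\log(nU))$ time.*

**THEOREM 4.2.** *For fixed $d\ge2$ and integer criteria in $[0,U]$, all breakpoints and pieces can be listed with high probability in $n^d\log^{O(1)}(nU)$ time.*

### 4.1 Two Criteria

We first solve the problem for one order.

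**LEMMA 4.3.** *Given two nonnegative criteria and a circular order, we can list $O(n\log^2n)$ arcs and their cost functions in $\tilde O(m)$ time so that the following holds. Whenever some arc of the order is a minimum cut at $x>0$, some listed arc is a minimum cut at $x$.*

PROOF. Apply Lemma 2.4. For each pair $(I,J)$, compute the lower envelope of the lines $a_i$ and that of the lines $b_j$ over $x>0$.

If $D$ is identically zero, so is $X$, and (1) gives $c_x([i,j])=a_i(x)+b_j(x)$. We merge the breakpoints of the two envelopes and list a minimizing pair for each resulting interval.

Otherwise $D(x)>0$ for all $x>0$. We describe how to handle the anchors $(I,J,j)$; those with $I$ and $J$ exchanged are treated in the same way. Let $A=\min_ia_i$. Its segments have strictly decreasing slopes from left to right. Given $j$, call a segment *low* if $A\le b_j$ somewhere on it. We list $[i,j]$ for the indices $i$ of the following segments, when they exist:

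1. the last low segment with slope greater than that of $b_j$;
2. the segment with slope equal to that of $b_j$;
3. the first low segment with slope less than that of $b_j$.

The function $A-b_j$ increases along the segments of greater slope and decreases along those of smaller slope. So binary search finds all three.

Suppose that $[i,j]$ is minimum at $x$ with this anchor. By (2), $a_i$ is the unique lowest line at $x$, and its segment is low. Suppose its slope exceeds that of $b_j$, and let $a_{i'}$ be a later segment whose slope also exceeds that of $b_j$. Then $a_{i'}-b_j$ is positive at $x$ by (2), and it is increasing. The later segment lies to the right of $x$, so it is not low. Thus rule 1 selects $i$. The case of smaller slope is symmetric, and rule 2 covers equal slope.

We list $O(|I|+|J|)$ arcs for the pair and evaluate each by range queries. ∎

PROOF OF THEOREM 4.1. For each of the $O(\log R)$ boxes, compute the orders of Theorem 2.2 and apply Lemma 4.3 to each. Every listed line is the cost of a cut, and at every point of the box one of them equals $Z$. So their lower envelope is $Z$ on the box. This takes $\tilde O(m)$ time per box. For integer criteria, take $R=2R_U$. ∎

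### 4.2 Three or More Criteria

Here we use an output-sensitive convex hull algorithm, with Lemma 2.7 bounding its output. Suppose $N$ halfspaces in $\mathbb R^{d+1}$ define a simple polytope with $F$ vertices. For $d=2$, the vertices and their bases can be listed in $O(N\log N)$ time [PM79]. For $d\ge3$ and any fixed $\varepsilon>0$, they can be listed in time

$$O\big(N^{2-2/(\lfloor(d+1)/2\rfloor+1)+\varepsilon}+F\log N\big)$$

by [Sei86, Mat93]. With $N=O(n^2)$ and small $\varepsilon$, the first term is $O(n^3)$ for $d=3$ and $O(n^4)$ for $d\ge4$. Any further general position these algorithms require is supplied by symbolic perturbation. This does not change the feasible bases when no $d+2$ constraints are tight at a point of the polytope.

PROOF OF THEOREM 4.2. Cover $[1/R_U,R_U]^d$ by box interiors as in Section 2.1. The corners are rationals with $O(\log(nU))$ bits. Choose each $\pi(e)$ independently and uniformly from $\{\epsilon,2\epsilon,\dots,M\epsilon\}$, where $M$ is a sufficiently large fixed power of $nU$.

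By Cramer's rule, a basis that is infeasible for $\Pi$ violates a constraint by at least $(nU)^{-O(1)}$. The perturbation changes that violation by at most $\epsilon M(nU)^{O(1)}$. So a suitable $\epsilon=(nU)^{-O(1)}$ makes every possible $\pi$ small for every box.

A cut that is tight somewhere in $\Pi'$ belongs to a basis feasible for $\Pi'$, and hence is tight somewhere in $\Pi$. It is therefore one of the $O(n^2)$ arcs of the orders for the *unperturbed* box. This set of arcs does not depend on $\pi$.

A fixed hyperplane contains $\pi$ with probability at most $1/M$. Apply Lemma 2.5 and a union bound over the $O(n^{2d+4})$ relevant constraint sets in each box. With high probability, $\pi$ is generic for all boxes.

For each box, evaluate the $O(n^2)$ arcs and list the feasible bases of $\Pi'$. By Lemma 2.7 this takes $\tilde O(n^d)$ time. Solve each basis with the unperturbed right-hand sides. By Lemma 2.6 the solutions are exactly the vertices of $\Pi$. Those lying over the interior of the box are the breakpoints there.

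To find the pieces, collect for each unperturbed cut cost function the solutions of the bases in which it occurs. If these points span a $d$-dimensional affine space, the function is a piece.

Conversely, suppose a piece defines a facet $\Phi$ of $\Pi$, and let $v$ be a vertex of $\Phi$. Take objectives uniquely maximized at $v$ that converge to the normal of $\Phi$. There are finitely many bases, so some listed basis with solution $v$ has the normal of $\Phi$ in its cone. As in Lemma 2.6, a constraint of that basis is tight on all of $\Phi$, so it has the same cost function. Thus every vertex of $\Phi$ is collected, and the piece passes the test.

Finally, sort the results from all boxes to remove duplicates. ∎

## 5. A STRONGLY POLYNOMIAL ALGORITHM

For two criteria we can remove the dependence on the size of the costs. We borrow two ideas from [Kar16]. Maximum spanning forests identify the relevant scales, and recursive contraction shares work among them.

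**THEOREM 5.1.** *For any two nonnegative real criteria, $Z$ can be constructed deterministically in $\tilde O(n\sqrt m)$ time.*

PROOF. The function $Z(x)$ is nondecreasing, and $Y(x)=Z(x)/x$ is nonincreasing. Put $K=mg/(g-1)$, so that $K\ge2m$.

For $r=0,1$, let $F_r$ be a maximum spanning forest of the edges with positive cost under $c_r$. Each $e\in F_r$ supplies the *$r$-thresholds*

$$c_r(e)/g,\quad c_r(e),\quad g\,c_r(e),\quad g^2c_r(e),\ \dots,$$

ending with the first value above $Kc_r(e)$. We keep these two multisets, each of size $O(n\log n)$, in sorted order.

*The recursion.* A node has a parameter interval with ends $x_1<x_2$, and bounds $l_0\le Z\le u_0$ and $l_1\le Y\le u_1$ valid on that interval. The root has the interval $(0,\infty)$, with $l_r=0$ and $u_r=\infty$.

When a node splits at $x^*$, its left child receives the new bounds $u_0=Z(x^*)$ and $l_1=Y(x^*)$. Its right child receives $l_0=Z(x^*)$ and $u_1=Y(x^*)$. Thus $x_1=l_0/u_1$ and $x_2=u_0/l_1$ at every node.

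A node obtains its graph from its parent's by contracting every edge with $c_r(e)>u_r$ for some $r$, and merging parallel edges. No cut that is minimum in the node's interval contains such an edge. So all these cuts survive.

A node is a leaf if, for some $r$, either $u_r\le gl_r$ or the range $(l_r,u_r)$ contains no $r$-threshold. Otherwise, let $\theta_r$ be a median of the $r$-thresholds in $(l_r,u_r)$. We split at $x^*=\theta_0/\theta_1$, which lies strictly between $x_1$ and $x_2$. We compute $Z(x^*)$ in the node's graph.

If $Z(x^*)\ge\theta_0$, then $Y(x^*)\ge\theta_1$. The right child then keeps at most half of the 0-thresholds, and the left child keeps at most half of the 1-thresholds. If $Z(x^*)<\theta_0$, the same holds with the children exchanged. So the depth is $O(\log n)$.

*Sizes of the graphs.* Call $e\in F_r$ *active* at a node if $l_r/K\le c_r(e)\le u_r$. Take any $x$ in the node's interval. Every cut $S$ has $c_0(S)\ge Z(x)/2$ or $c_1(S)\ge Y(x)/2$. So for some $r$, it is crossed by an edge of positive $r$-cost at least $l_r/K$, and hence by such an edge of $F_r$.

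These forest edges therefore connect the graph, and the inactive ones among them have been contracted. The number $n_v$ of vertices at node $v$ is thus at most one more than its number of active edges.

Consider the internal nodes at one depth. For each $r$, their ranges $(l_r,u_r)$ are disjoint and have ratio greater than $g$. An edge $e\in F_r$ is active only if $[l_r,u_r]$ meets $[c_r(e),Kc_r(e)]$, which happens at $O(\log n)$ of these nodes. Since $n_v\ge2$, the sum of $n_v$ over all internal nodes is $O(n\log^2n)$. The same bound holds over all nodes, since children are no larger than their parent.

*The leaves.* At each leaf we exhibit one cost function under which every cut that is minimum in the leaf's interval is within a factor $g$ of the minimum cut of the leaf's graph. By symmetry, suppose the leaf condition holds for $r=0$.

If $u_0\le gl_0$, then $x_1>0$ and we use $c_{x_1}$. A cut $S$ that is minimum at $x$ satisfies $c_{x_1}(S)\le Z(x)\le gZ(x_1)$.

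Otherwise $u_0>gl_0$, and no 0-threshold lies in $(l_0,u_0)$. The thresholds of an active edge of $F_0$ would start below $u_0$, end above $l_0$, and grow by factors of $g$. One of them would lie in this range, so $F_0$ has no active edge.

Consider an original edge $e$ of positive 0-cost that survives in the leaf's graph. Some edge $f$ on the path in $F_0$ between its ends also survives. Then $c_0(e)\le c_0(f)\le u_0$, and $f$ is inactive, so $c_0(e)<l_0/K$. Every cut $S'$ of the leaf's graph therefore has, for $x$ in the interval,

$$c_0(S')\le ml_0/K\le(1-1/g)Z(x),\qquad\text{and so}\qquad x\,c_1(S')\ge Z(x)/g>0.$$

A minimum cut $S$ at $x$ has $x\,c_1(S)\le Z(x)$. So $c_1$ is the required cost function.

Apply Theorem 2.2 to the chosen cost function, and Lemma 4.3 to the resulting orders of the leaf's graph. The lower envelope of the listed lines is $Z$ on the leaf's interval.

*Running time.* The graph at node $v$ has at most $\min(m,n_v^2)\le n_v\sqrt m$ edges. The work at $v$, including the construction of its children, is near-linear in this number. Summing over the nodes gives $\tilde O(n\sqrt m)$. ∎

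The stored contractions let us expand any reported arc into a cut of the original graph. We note two consequences.

**COROLLARY 5.2.** *For two nonnegative real criteria, the cuts that are minimum for some $x>0$ can be listed deterministically, as arcs and possibly with repetitions, in $\tilde O(n^2)$ time.*

PROOF. Every such cut is an arc at some leaf. There are $O(\sum_vn_v^2)=\tilde O(n^2)$ of these arcs. Evaluate each by range queries, and test by binary search on slopes whether its line touches $Z$. ∎

This is optimal up to polylogarithmic factors, since a unit cycle has $\binom n2$ minimum cuts.

**COROLLARY 5.3.** *Let $\phi$ be a nondecreasing quasiconcave function on $\mathbb R_{\ge0}^2$ whose values can be compared in constant time. A cut minimizing $\phi(c_0(S),c_1(S))$ can be found in $\tilde O(m)$ time for polynomially bounded nonnegative integer criteria, and in $\tilde O(n\sqrt m)$ time for nonnegative real criteria.*

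PROOF. The cost vector of every cut is coordinatewise at least some convex combination of the coefficient vectors of the pieces. So a piece attains the minimum. ∎

Examples are the product $c_0(S)\,c_1(S)$ and the mean-risk objective $c_0(S)+\sqrt{c_1(S)}$.

## 6. DISCUSSION AND OPEN PROBLEMS

For polynomially bounded integer criteria, each parameter contributes one factor of $n$ to the worst-case number of breakpoints, up to logarithms. Three restrictions remain.

First, for $d\ge2$ our bounds depend on the logarithm of the largest cost or of the parameter range. We make no claim about the number of breakpoints when both are unrestricted, and its exponent may be larger than $d$.

Second, our strongly polynomial algorithm is near-linear only on dense graphs. Its extra cost comes from carrying light edges through many contracted graphs. These edges barely affect which cuts are near-minimum, but they are needed to report the pieces exactly.

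Third, we handle signed affine costs only on a simplex. Aissi et al. [AMMQ15] allow the entire region where the edge costs are nonnegative. That region can have many corners, and treating them all as criteria would lose the near-linear bound of Lemma 2.4.
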